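# KOLEO COLLAPSE: THE EFFECTIVE DIMENSION OF OPTIMAL MINIBATCH SPREADING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nearest-neighbor entropy regularizers are meant to make a representation fill its space. We show that in high dimension their optima can occupy a vanishing share of it. We minimize the expected minibatch loss over all laws, both for spherical KoLeo and for its hyperbolic version, CurvSpread, with supercritical confinement and a fixed reference point. The neighbor order $k$ and a small positive clamp inside the logarithm are fixed. Effective dimension is the squared Gaussian width of the law of directions, which is at least $d-1$ for the intended maximum-entropy law. For batch sizes $d^2\le M\le e^{cd}$, minimizers have effective dimension $o(d)$ if and only if $\log M=o(d)$. Their directions are then asymptotically uncorrelated with the uniform law under every coupling. In the same range, with $k=1$, the effective dimension is $O(d^{3/4}(\log M)^{1/4})$, and $O(\sqrt{d\log M})$ once $\log M\ge\log^2d$. On the sphere with $k=1$, the first bound holds for every $M\ge3$, and at fixed $M$ the minimizers concentrate on polynomially many small balls.

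## 1 INTRODUCTION

Self-supervised objectives pair an alignment term with a spreading term, whose job is to prevent collapse onto a few points or directions (Wang & Isola, 2020; Jing et al., 2022). KoLeo spreads by maximizing the logarithms of nearest-neighbor distances within a batch (Sablayrolles et al., 2019), and it is part of DINOv2 (Oquab et al., 2024). It is derived from a consistent entropy estimator (Kozachenko & Leonenko, 1987). Its optimum is therefore expected to resemble the maximum-entropy law.

CurvSpread (Anonymous, 2027) carries this construction to hyperbolic space, where dimensional collapse is a central concern (Zhang et al., 2025). That paper proves that the finite-sample loss and the population free energy have the same confinement threshold. It leaves open where the minimizers lie, how estimator bias shapes them, and whether the loss prevents dimensional collapse. Large-sample theory does not settle these questions, because it fixes the dimension while the sample grows (Berrett et al., 2019; Hardin et al., 2022).

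We study the law that minimizes the expected loss on batches of size $M$, with $M$ and $d$ growing together. The controlling quantity is $\log M/d$. When it is small, the optimum has a vanishing fraction of the effective dimension of the law it was meant to approximate. The collapse is caused by the regularizer itself, since no encoder or alignment term is present.

The mechanism has two parts. A law of large effective dimension admits correlated pairs of samples whose distance shrinks *linearly* in a correlation parameter $\lambda$. The nearest-neighbor rule begins to penalize these pairs as soon as $\lambda$ passes a small threshold. At a minimizer, however, stability forces this penalty to be a power series in $\lambda$ with controlled coefficients. Such a series cannot switch on abruptly.

Our contributions, all for a fixed positive clamp, are as follows.

- **A sharp collapse threshold.** For every fixed $k$, in both geometries and for $d^2\le M\le e^{cd}$, minimizers have effective dimension $o(d)$ exactly when $\log M=o(d)$ (Theorem 1).
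- **Polynomial loss of dimension.** For $k=1$ in the same range, the upper bound improves from $d^{3/4}(\log M)^{1/4}$ to $\sqrt{d\log M}$ as the batch grows (Theorem 2).
- **Small batches produce codebooks.** For spherical KoLeo with $k=1$, collapse starts at $M=3$. At fixed batch size and resolution, a codebook of size $d^{\Theta(1)}$ captures most of the mass (Theorem 3).
- **Approximate minimizers collapse too.** For polynomial $M\ge d^2$, every law whose loss is within $o(\sqrt{\log M/d})$ of the minimum has effective dimension $o(d)$ (Proposition 2).

## 2 THE MINIBATCH OBJECTIVE AND EFFECTIVE DIMENSION

Let $d\ge2$, let $Y_0,\dots,Y_n$ be independent with law $\mu$, and put $M=n+1$. Write $S_k$ for the $k$-th smallest of the distances $|Y_0-Y_j|$, $j\ge1$. With clamp $\varepsilon>0$, the loss is

$$
\mathcal L(\mu)=\mathbb E\,v(|Y_0|)-\mathbb E\,\psi(S_k),\qquad \psi(s)=\log(s+\varepsilon). \tag{1}
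$$

**Two models.** In the *spherical* model, $\mu$ is a law on $\mathbb S^{d-1}$, $v=0$ and $\varepsilon\le1$. In the *hyperbolic* model, $\mu$ is a law on the tangent space $\mathbb R^d$ at a fixed point of $\mathbb H^d_\kappa$, and

$$
v(r)=\frac{\beta r-\log J_\kappa(r)}{d},\qquad J_\kappa(r)=\Big(\frac{\sinh\sqrt\kappa r}{\sqrt\kappa r}\Big)^{d-1},\qquad \beta=\chi(d-1)\sqrt\kappa .
$$

Here $\chi>1$ and $\varepsilon\le1/(100\chi\sqrt\kappa)$, and laws without a first moment have loss $+\infty$. Up to a factor $d$ and an additive constant, (1) is then the expectation of the spreading functional of Anonymous (2027, Eq. (9)), whose implementation takes $\varepsilon=10^{-8}$. Minimizers exist in both models (Appendix C.3).

We measure the loss against that of mutually orthogonal points at the best radius:

$$
\mathcal E(\mu)=\mathcal L(\mu)-\mathcal L_0,\qquad \mathcal L_0=\min_r\big[v(r)-\psi(\sqrt2r)\big].
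$$

The minimum is over $r\ge0$ in the hyperbolic model, and $r=1$ on the sphere. We write $\omega=\sqrt{\log M/d}$ and $\omega_0=d^{-1/2}$. Unless called absolute, the positive constants $c,C,d_0$ depend only on $k,\varepsilon,\chi,\kappa$.

**Effective dimension.** Let $\theta(y)=y/|y|$, with $\theta(0)=0$, and let $G$ have the standard Gaussian law $\gamma$ on $\mathbb R^d$. Define

$$
D(\mu)=\Big(\sup\ \mathbb E\langle\theta(Y),G\rangle\Big)^2, \tag{2}
$$

where the supremum is over all couplings of $Y\sim\mu$ with $G$. This is the squared Gaussian width of the law of directions, and it lies in $[0,d]$.

A law on an $m$-dimensional subspace has $D\le m$, and a law on $N$ points has $D\le2\log N$. A rotation-invariant law with no atom at the origin has $D=(\mathbb E|G|)^2\ge d-1$. This covers both intended targets: the uniform law $\sigma$ on the sphere, and the hyperbolic Gibbs law with tangent density proportional to $e^{-d\,v(|y|)}$.

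**Proposition 1** (Consequences of small effective dimension). *Let $Y\sim\mu$ and $D=D(\mu)$.*

*(i) For $\eta,\zeta\in(0,1)$, some $\exp(CD/(\eta\zeta)^2)$ or fewer balls of radius $\eta$ contain $\theta(Y)$ with probability at least $1-\zeta$. Here $C$ is absolute.*

*(ii) Every coupling with $U\sim\sigma$ has $\mathbb E\langle\theta(Y),U\rangle\le\sqrt{D/(d-1)}$.*

*(iii) If $q$ is rotation-invariant with no atom at the origin, then $D_{\rm KL}(\mu\|q)\ge d\log\big(\sqrt d/(1+\sqrt D)\big)$.*

Thus $D=o(d)$ means that $o(d)$ bits describe a typical direction to any fixed accuracy. On the sphere it forces the Wasserstein distance $W_2(\mu,\sigma)$ to tend to $\sqrt2$, its value for a point mass. It also means that the true free energy exceeds its minimum by an unbounded amount per dimension.

## 3 THE COLLAPSE REGIME

The first theorem locates the threshold, and the next two quantify the collapse. Proofs are in Appendix C.

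**Theorem 1** (Collapse threshold). *Fix $k\ge1$ and either model. If $d\ge d_0$ and $d^2\le M\le e^{cd}$, every minimizer $\mu$ of $\mathcal L$ satisfies*

$$
c\log M\ \le\ D(\mu)\ \le\ \frac{C\,d}{\big(\log(d/\log M)\big)^{1/3}} .
$$

*Hence, as $d\to\infty$ within this range, $D(\mu)/d\to0$ if and only if $\log M/d\to0$.*

**Theorem 2** (Rates for the first neighbor). *Let $k=1$ in either model, $d\ge d_0$ and $d^2\le M\le e^d$. With $\ell=\lfloor\log M/\log d\rfloor$, every minimizer satisfies*

$$
D(\mu)\le C\,d\,\Big(\frac{\log M}{d}\Big)^{\frac12-\frac1{2\ell}} .
$$

*In particular $D(\mu)\le Cd^{3/4}(\log M)^{1/4}$, and $D(\mu)\le C\sqrt{d\log M}$ if $\log M\ge\log^2d$.*

**Theorem 3** (Spherical KoLeo at every batch size above two). *In the spherical model let $k=1$, $M\ge3$ and $\Lambda=\log(1+2/\varepsilon)$. Every minimizer $\mu$ satisfies the following.*

*(i) $D(\mu)\le24\Lambda\min\{d^{3/4}(\log M)^{1/4},\ \sqrt{Md}\}$.*

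*(ii) For $0<\eta\le1/2$, the least number $N_\eta$ of balls of radius $\eta$ that carry mass at least $1-\eta$ obeys*

$$
\frac{d}{128\Lambda M}\le N_\eta\le(d/\eta)^{C\Lambda^2M^2/\eta^{10}},
$$

*with $C$ absolute.*

The condition $M\ge3$ is necessary. For $M=2$ the loss is a pair energy with kernel $-\psi(\sqrt{2-2t})$, where $t$ is the inner product. Its nonconstant Taylor coefficients are nonnegative, so $\sigma$ is a minimizer (Schoenberg, 1942).

**Approximate minimizers.** The next inequality does not assume optimality.

**Proposition 2** (The cost of effective dimension). *Fix $k\ge1$ and either model, and let $d\ge d_0$ and $d^2\le M\le e^d$. Every law satisfies*

$$
\mathcal E(\mu)\ge\frac{\omega}{48}\,\frac{D(\mu)}d-C\omega_0 .
$$

*If also $M\le d^a$ and $\mathcal L(\mu)\le\min\mathcal L+s\omega$, then $D(\mu)\le48sd+Ca\,d/\sqrt{\log M}$.*

The uniform law at the best radius has excess of order $\omega$. So at polynomial batch sizes, any procedure that closes almost all of the gap between that law and the optimum loses almost all of the effective dimension.

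**Scope of the results.** The statements concern the spreading term as a function of the population law. They do not concern an encoder or a training trajectory. Effective dimension is also different from covariance rank: the uniform law on $\{\pm e_1,\dots,\pm e_d\}$ is isotropic but has $D\le2\log(2d)$. A covariance spectrum need not reveal this kind of collapse.

## 4 CORRELATED COPIES AND STABILITY

### 4.1 A Gaussian Interpolation

Given a law $\nu$, fix a coupling $(Y,G)$ that attains (2), and let $\nu_g$ be the law of $Y$ given $G=g$. For $|\lambda|<1$, take jointly Gaussian standard vectors $G,G'$ with cross-covariance $\lambda I$. Then draw $Y\sim\nu_G$ and $Y'\sim\nu_{G'}$ conditionally independently. The law $P^\nu_\lambda$ of $(Y,Y')$ has both marginals equal to $\nu$.

Call a kernel $H$, not necessarily symmetric, *conditionally positive for $\nu$* if $\iint H(x,y)f(x)f(y)\,d\nu\,d\nu\ge0$ for every bounded $f$ with $\int f\,d\nu=0$.

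**Proposition 3** (Expansion in the correlation). *For bounded $H$ there is an expansion $\int H\,dP^\nu_\lambda=\sum_{j\ge0}c_j(H)\lambda^j$, with $c_j$ linear in $H$. Moreover:*

*(i) $\sum_j|c_j(H)|\lambda^j\le e^{d\lambda^2}\|H\|_{L^2(\nu\otimes\nu)}$ for $0\le\lambda\le1/2$.*

*(ii) If $H\ge0$ is conditionally positive for $\nu$, then all $c_j(H)\ge0$ and $\sum_jc_j(H)\le\sup H$.*

*(iii) $\int\langle\theta(x),\theta(y)\rangle\,dP^\nu_\lambda\ge\lambda D(\nu)/d$ for $0\le\lambda<1$.*

### 4.2 The Second Variation

Let $p_x(s)=\mu\{y:|x-y|\le s\}$ and $w(p)=\Pr(\mathrm{Bin}(n-1,p)=k-1)$. Define

$$
\begin{aligned}
A(x,y)&=\int_{|x-y|}^\infty w(p_x(s))\,d\psi(s),\\
B(x,y)&=\frac{n-1}2\int\!\!\int_{\max(|x-z|,|y-z|)}^\infty\Pr\big(\mathrm{Bin}(n-2,p_z(s))=k-2\big)\,d\psi(s)\,d\mu(z).
\end{aligned}
$$

Note that $B=0$ for $k=1$. Write $\mu_E$ for $\mu$ conditioned on $E$.

**Proposition 4** (Stability). *Let $M\ge k+2$, let $\mu$ be a minimizer, and let $E$ be a bounded Borel set of positive mass. Then $A+B$ and $B$ are bounded and nonnegative on $E\times E$, and conditionally positive for $\mu_E$.*

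**Why the two conflict.** On the sphere with $k=1$, $A(x,y)$ is the expected loss at $x$ caused by adding $y$ to the batch. Its mean $F(\lambda)$ under $P^\mu_\lambda$ is nonnegative, small at $\lambda=0$, and has nonnegative Taylor coefficients. It therefore grows at most quadratically, up to a small error. Proposition 3(iii) makes it grow linearly, with slope proportional to $D/d$. That slope must then be small. For large batches $A$ is also sparse, which makes further low-order coefficients small and gives Theorems 1 and 2.

## 5 CONCLUSION

Consistency of an entropy estimator does not make its maximizer resemble the maximum-entropy law. For clamped nearest-neighbor spreading with $M\ge d^2$, in either geometry, retaining a fixed fraction of the effective dimension requires a batch exponential in $d$. For spherical KoLeo with $k=1$, the collapse is already present with three points per batch. The exact order of $D$ remains open: for $k=1$ and $\log^2d\le\log M\le cd$, our bounds place it between $\log M$ and $\sqrt{d\log M}$.

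## A RELATED WORK

**Large-sample limits.** Consistency and bias results for nearest-neighbor entropy work in a fixed dimension (Berrett et al., 2019; Devroye & Györfi, 2021). Hardin et al. (2022) prove that minimizing configurations of nearest-neighbor Riesz energies equidistribute, also in fixed dimension. Wang & Isola (2020) obtain uniformity for contrastive learning with infinitely many negatives. We let the dimension grow with the batch.

**Supports of energy minimizers.** Positivity of a pair kernel on the support of a minimizer is classical (Björck, 1956; Finster & Schiefeneder, 2013). Bilyk et al. (2021) develop potential theory for multivariate kernels, and Balagué et al. (2013) relate the dimension of minimizers to short-range repulsion. The closest precedent is Bilyk et al. (2019), who use nonsmoothness of the $p$-frame kernel at orthogonality to show that minimizers have supports with empty interior. We also play positivity against nonsmoothness, but obtain a quantitative conclusion at macroscopic scale. Proposition 3(ii) adapts the nonnegative-coefficient phenomenon of Schoenberg (1942) to an arbitrary law.

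**Borrowed tools.** The supremum in (2) is Fernique's functional (see Talagrand, 2021), and squared width is a standard notion of dimension for sets (Vershynin, 2018). Proposition 1 collects consequences of standard inequalities. Comparing independent and weakly correlated Gaussians, as in Proposition 2, is an idea from the Gap-Hamming lower bound of Chakrabarti & Regev (2012). Theorem 3(ii) uses Maurey's empirical method, and the polynomial codes in Lemma 1 are those of DeVore (2007).

## B LIMITATIONS AND SCOPE OF THE THEORY

The proofs need a positive clamp, although Theorem 3 depends on it only logarithmically. In the hyperbolic model the reference point and curvature are fixed, so the batch centroid used in CurvSpread training is not covered. The hyperbolic model and the case $k\ge2$ require $M\ge d^2$. The constants are not optimized and give no numerical prediction at $d=64$. An alignment term or a restricted encoder may prevent a model from reaching these minimizers.

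## C PROOFS AND DERIVATIONS

We use four standard results.

- **Transport inequality** (Talagrand, 1996). $W_2(\nu,\gamma)^2\le2D_{\rm KL}(\nu\|\gamma)$.
- **Sudakov's inequality** (Vershynin, 2018). A bounded set $S$ is covered by at most $\exp\big(C\eta^{-2}(\mathbb E\sup_{x\in S}\langle x,G\rangle)^2\big)$ balls of radius $\eta$, with $C$ absolute.
- **Duality** (Villani, 2003, Chapter 2). For square-integrable $X$, a coupling maximizing $\mathbb E\langle X,G\rangle$ exists. The maximum equals $\mathbb Ef(X)+\mathbb Ef^*(G)$ for some proper lower semicontinuous convex $f$ with conjugate $f^*$, and both terms are finite.
- **Mehler's formula.** Let $h_\alpha$ be the orthonormal Hermite polynomials. The density of a $\lambda$-correlated Gaussian pair with respect to $\gamma\otimes\gamma$ is $\sum_\alpha\lambda^{|\alpha|}h_\alpha\otimes h_\alpha$. The series converges in $L^2$, with norm $(1-\lambda^2)^{-d/2}$.

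### C.1 Proof of Proposition 1: consequences of small effective dimension

*(i)* Apply duality to $X=\theta(Y)$. Normalize $f$ so that its minimum on the closed unit ball is $0$, attained at $x_0$. Then $f^*(g)\ge\langle x_0,g\rangle$, so both $\mathbb Ef(X)$ and $\mathbb Ef^*(G)$ lie in $[0,\sqrt D]$. The set $S=\{|x|\le1:f(x)\le\sqrt D/\zeta\}$ has probability at least $1-\zeta$. Also

$$\mathbb E\sup_{x\in S}\langle x,G\rangle\le\mathbb Ef^*(G)+\sqrt D/\zeta\le2\sqrt D/\zeta .$$

Sudakov's inequality gives the claim.

*(ii)* Take $G=RU$, with $R$ independent of $(Y,U)$ and distributed as $|G|$. The Gaussian Poincaré inequality gives $\operatorname{Var}R\le1$, so $\mathbb ER\ge\sqrt{d-1}$. Now apply (2).

*(iii)* We may assume the divergence is finite. Put $Z=R\,\theta(Y)$, with $R$ as above and independent of $Y$. Data processing gives $D_{\rm KL}(\mu\|q)\ge D_{\rm KL}(Z\|\gamma)$. Writing $R=\mathbb ER+(R-\mathbb ER)$ shows that every coupling has $\mathbb E\langle Z,G\rangle\le V:=\sqrt d(\sqrt D+1)$. For $t>0$, the transport inequality for $tZ$ therefore gives

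$$t^2d+d-2tV\le2D_{\rm KL}(Z\|\gamma)-2d\log t+(t^2-1)d .$$

Set $t=d/V$. □

**Partitions.** For a partition into $N$ sets $E$ of masses $q_E>0$,

$$
\sqrt{D(\mu)}\le\sum_Eq_E\sqrt{D(\mu_E)}+\sqrt{2\log N}. \tag{3}
$$

Indeed, in any coupling the law of $G$ given $Y\in E$ has density at most $1/q_E$ with respect to $\gamma$. The transport inequality couples it to a standard Gaussian at mean distance at most $\sqrt{2\log(1/q_E)}$. Sum over $E$ and use Jensen's inequality.

### C.2 Proofs of Propositions 3 and 4

*Proof of Proposition 3.* Put $\widetilde H(g,g')=\iint H\,d\nu_g\,d\nu_{g'}$ and $f_\alpha(y)=\mathbb E[h_\alpha(G)\mid Y=y]$. Mehler's formula gives the expansion, with

$$
c_j(H)=\sum_{|\alpha|=j}\langle\widetilde H,h_\alpha\otimes h_\alpha\rangle=\sum_{|\alpha|=j}\iint H(x,y)f_\alpha(x)f_\alpha(y)\,d\nu\,d\nu .
$$

By Cauchy–Schwarz and Bessel's inequality, $\sum_j|c_j|\lambda^j\le(1-\lambda^2)^{-d/2}\|\widetilde H\|_2$. Jensen's inequality gives $\|\widetilde H\|_2\le\|H\|_2$, which proves (i).

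For $\alpha\ne0$, the function $f_\alpha$ is an $L^2$ limit of bounded functions of mean zero. Under the hypothesis of (ii), this gives $c_j\ge0$ for $j\ge1$. Also $c_0\ge0$, because $H\ge0$. Letting $\lambda\uparrow1$ bounds the sum.

For (iii), write $\theta=\theta(Y)$. The integral equals $\sum_\alpha\lambda^{|\alpha|}|\mathbb E\,\theta h_\alpha(G)|^2$. Its terms of degree one sum to at least $\lambda\sum_i(\mathbb E\,\theta_iG_i)^2\ge\lambda D(\nu)/d$. □

**An integral formula.** Let $Q_m(p)=\Pr(\mathrm{Bin}(m,p)\le k-1)$. Then

$$
u(x):=\mathbb E[\psi(S_k)\mid Y_0=x]=\psi(0)+\int_0^\infty Q_n(p_x(s))\,d\psi(s). \tag{4}
$$

If $m\ge k$, having fewer than $k$ successes requires a failure among the first $k$ trials. This and Jensen's inequality give

$$
Q_m(p)\le k(1-p),\qquad\int_0^\infty(1-p_x(s))\,d\psi(s)\le\log\Big(1+\frac{|x|+\mathbb E|Y|}\varepsilon\Big). \tag{5}
$$

*Proof of Proposition 4.* Boundedness follows from (5), applied with $k-1$ in place of $k$ for $B$. The kernel $B$ is a nonnegative mixture of the kernels $\mathbf 1_{|x-z|\le s}\mathbf 1_{|y-z|\le s}$, so it is conditionally positive.

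Let $f$ be bounded, supported in $E$ and of mean zero. Put $f_x(s)=\int_{|x-y|\le s}f(y)\,d\mu(y)$, so that $|f_x(s)|\le\|f\|_\infty(1-p_x(s))$. By (4) and (5), $\mathcal L((1+tf)\mu)$ is a polynomial in $t$ whose coefficients may be computed under the integral. Since $Q_n'=-nw$, the coefficient of $t^2$ is

$$
n\iint\Big[w(p_x(s))f(x)f_x(s)+\tfrac12w'(p_x(s))f_x(s)^2\Big]\,d\psi(s)\,d\mu(x).
$$

Minimality makes this nonnegative. Moreover,

$$w'(p)=(n-1)\big[\Pr(\mathrm{Bin}(n-2,p)=k-2)-\Pr(\mathrm{Bin}(n-2,p)=k-1)\big].$$

Dropping the negative term yields $\iint(A+B)(x,y)f(x)f(y)\,d\mu\,d\mu\ge0$. □

### C.3 Comparison laws and a shell inequality

In the hyperbolic model we rescale so that $\kappa=1$. This changes neither $\mathcal E$ nor $D$, and the rescaled clamp satisfies $\varepsilon\le r_0:=1/(100\chi)$. Since $0\le\log(\sinh r/r)\le r$,

$$
\tfrac12(\chi-1)r\le v(r)\le\chi r,\qquad\mathcal L_0\le1+\log\chi . \tag{6}
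$$

The last bound comes from testing $r=1/\chi$. The radius $r_*$ attaining $\mathcal L_0$ is therefore at most $C$.

For fixed $M$, the loss averaged over a batch is continuous and bounded below, and it tends to infinity with the largest radius. Thus $\mathcal L$ is weakly lower semicontinuous with tight sublevel sets, and it has a minimizer. On the sphere, existence follows from compactness.

The function $z\mapsto\psi(\sqrt z)$ is increasing and concave. Both estimates below rest on this fact.

**Lemma 1** (Comparison laws). *In both models $\min\mathcal E\le C\omega$. If $M\ge d\ge d_0$, then also $\min\mathcal E\le C\omega_0\log M/\log d$. On the sphere, $\min\mathcal E\le\Lambda\min\{\sqrt2\omega,M/d\}$.*

*Proof.* Take a law on the sphere of radius $r_*$, and let $T=\max_{j\ge1}\langle\theta(Y_0),\theta(Y_j)\rangle$. The function $\varphi(t)=\psi(\sqrt2r_*)-\psi(r_*\sqrt{2-2t})$ is increasing and convex, with $\varphi(0)=0$. Since $S_k\ge S_1$, we get $\mathcal E\le\varphi(1)\,\mathbb ET_+$. Here $\varphi(1)\le C$, and $\varphi(1)\le\Lambda$ in the spherical model.

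For uniform directions, each inner product is sub-Gaussian with variance proxy $1/d$, so $\mathbb ET_+\le\sqrt2\omega$. For directions uniform on an orthonormal basis, $\mathbb ET_+\le M/d$.

Finally, choose a prime $q\in[\sqrt d/2,\sqrt d]$ and put $j=\lceil\log M/\log q\rceil$. If $j<q$, take the normalized indicator in $\mathbb R^{q^2}$ of the graph of a uniformly random polynomial of degree at most $j$ over $\mathbb F_q$. Distinct graphs meet in at most $j$ points, so

$$\mathbb ET_+\le j/q+Mq^{-j-1}\le(j+1)/q .$$

If $j\ge q$, the last bound holds for any law of directions. □

**The shell inequality.** Let $R\ge\varepsilon$, $0\le h\le1$ and $R/(1+h)\le|x|,|y|\le R$. Then

$$
|x-y|^2\le R^2\big(h^2+2-2\langle\theta(x),\theta(y)\rangle\big).
$$

Bound $z\mapsto\psi(R\sqrt z)$ by its tangent at $z=2$, and use $\psi(\sqrt2R)\le\psi(\sqrt2|x|)+h$. This gives

$$
\psi(|x-y|)\le\psi(\sqrt2|x|)+2h-c_R\langle\theta(x),\theta(y)\rangle,\qquad c_R=\frac{\sqrt2R}{2(\sqrt2R+\varepsilon)}\in\Big[\frac14,\frac12\Big]. \tag{7}
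$$

### C.4 Proof of Theorem 3: spherical KoLeo

For $k=1$, formula (4) and the inequality $(1-p)^n\le(1-p)^{n-1}$ give, in either model,

$$
u(x)-\psi(|x-y|)\le A(x,y). \tag{8}
$$

*(i)* Here $0\le A\le\Lambda$ and $\mathcal E=\psi(\sqrt2)-\int u\,d\mu<\Lambda$. Let $F(\lambda)=\int A\,dP^\mu_\lambda$. Combining (8), (7) with $h=0$, and Proposition 3(iii) gives

$$F(\lambda)\ge\frac{\lambda D}{4d}-\mathcal E\qquad(0\le\lambda<1).$$

Since $n\ge2$, we have $p(1-p)^{n-1}\le(1-p)-(1-p)^n$. Hence

$$
0\le F(0)=\iint p_x(1-p_x)^{n-1}\,d\psi\,d\mu\le\mathbb E\psi(|Y_0-Y_1|)-\int u\,d\mu\le\mathcal E,
$$

where the last step uses $\mathbb E|Y_0-Y_1|^2\le2$.

By Propositions 4 and 3(ii), the coefficients of $F$ are nonnegative and sum to at most $\Lambda$. Also $F(-\lambda)\ge0$, because $A\ge0$. Therefore

$$F(\lambda)\le F(\lambda)+F(-\lambda)\le2\mathcal E+2\Lambda\lambda^2 .$$

It follows that $\lambda D/(4d)\le3\mathcal E+2\Lambda\lambda^2$. Take $\lambda=\sqrt{\mathcal E/\Lambda}$, or let $\lambda\downarrow0$ if $\mathcal E=0$. This gives $D\le20d\sqrt{\Lambda\mathcal E}$, and Lemma 1 finishes (i).

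*(ii)* Put $m=\mathbb EY_1$, $Z=Y_1-m$ and $t_j=\langle Y_0,Y_j\rangle$. By (7) and Jensen's inequality,

$$
4\mathcal E\ge\mathbb E\max(t_1,t_2)=|m|^2+\tfrac12\mathbb E|t_1-t_2|\ge|m|^2+\tfrac12\mathbb E|\langle Y_0,Z\rangle|. \tag{9}
$$

Let $\Sigma=\mathbb EZZ^\top$ and $\xi=\eta^3/(48d)$. Let $\Pi$ project onto the eigenspaces of $\Sigma$ with eigenvalue at least $\xi$, and let $\Sigma^+$ invert $\Sigma$ there and vanish on the orthogonal complement. Draw $N=\lceil768/(\xi^2\eta^3)\rceil$ independent copies $Z_i$ of $Z$, independent of $Y_0$, and set

$$\widehat Y=\frac1N\sum_i\langle Z_i,Y_0\rangle\,\Sigma^+Z_i .$$

Given $Y_0$, this is an unbiased estimate of $\Pi Y_0$. It is a linear combination of the vectors $\xi\Sigma^+Z_i/2$, which lie in the unit ball. Let $V$ be the sum of the absolute values of the coefficients. Using $|Z|\le2$ and (9),

$$
\mathbb E|(I-\Pi)(Y_0-m)|^2\le d\xi,\qquad\mathbb E|\widehat Y-\Pi Y_0|^2\le\frac{16}{\xi^2N},\qquad\mathbb EV\le\frac{16\mathcal E}\xi .
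$$

By Markov's inequality, with probability at least $1-\eta$ both errors are at most $\eta/4$ and $V\le V_0:=48\mathcal E/(\xi\eta)$. Fix values of the $Z_i$ for which this holds with conditional probability at least $1-\eta$.

Then mass $1-\eta$ lies within $\eta/2$ of a translate of $V_0$ times the symmetric convex hull of $N$ vectors in the unit ball. That set has Gaussian width at most $V_0\sqrt{2\log(2N)}$. Sudakov's inequality gives

$$\log N_\eta\le C\eta^{-10}(d\mathcal E)^2\log(d/\eta),$$

and $d\mathcal E\le\Lambda M$ by Lemma 1.

The lower bound is trivial unless $d\ge64\Lambda M$. In that case (9) gives $|m|\le1/4$, and then $\Pr(t_1\ge1/2)\le32\mathcal E$. Two samples fall in a common ball of an optimal cover with probability at least $1/(4N_\eta)$, and on that event $t_1\ge1/2$. Thus $1/(4N_\eta)\le32\Lambda M/d$. □

### C.5 Radial reduction and the overshoot inequality

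From now on $d\ge d_0$ and $d^2\le M\le e^d$, so that $M^{-1/4}\le\omega_0\le\omega\le1$. We consider laws with $\mathcal E(\mu)\le C_0$, where the constant $C_0\ge1$ is large enough to include the minimizers. Define

$$p_0=M^{-9/10},\qquad\rho(x)=\min\{s:p_x(s)\ge p_0\},\qquad\tau=\exp(-M^{1/20}).$$

The open ball of radius $\rho(x)$ about $x$ has mass at most $p_0$. The estimate $Q_m(p)\le kM^k(1-p)^{m-k+1}$ shows that

$$
Q_m(p)\le\tau(1-p)\qquad\text{for }p\ge p_0,\ m\in\{n-1,n\}. \tag{10}
$$

**Lemma 2** (Radial reduction). *We have $\mathbb E|Y|\le C$. Let $\mathcal I$ be the whole sphere in the spherical model, and the annulus $\{r_0\le|x|\le R_0\}$, for a large constant $R_0$, in the hyperbolic model. On $\mathcal I$ we have $\rho\le C$ and $u\le\psi(\rho)+C\tau$. Moreover,*

$$
\int_{\mathcal I}\big[\psi(\sqrt2|x|)-u(x)\big]\,d\mu+\mu(\mathcal I^c)\le\mathcal E+C\omega_0 . \tag{11}
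$$

*Proof.* Write $m_1=\mathbb E|Y|$. Since $S_k\le|Y_0|+\sum_{j=1}^k|Y_j|$, we have $u(x)\le\psi(|x|+km_1)$. In the hyperbolic model, (6) gives $\mathcal L\ge(\chi-1)m_1/2-\psi((k+1)m_1)$, so $m_1\le C$. For bounded $|x|$, Markov's inequality gives $\rho(x)\le C$, and (4), (5) and (10) give $u\le\psi(\rho)+C\tau$.

On the sphere, (11) is immediate. In the hyperbolic model write $\mathcal E=\int e\,d\mu$, with $e(x)=v(|x|)-u(x)-\mathcal L_0$. The bounds above show that $e\ge-C$ everywhere, and that $e\ge1$ for $|x|>R_0$ when $R_0$ is large. On $\mathcal I$, the definition of $\mathcal L_0$ gives $e\ge\psi(\sqrt2|x|)-u(x)$.

It remains to treat the ball $\{|x|<r_0\}$. If its mass is at least $p_0$, then $\rho\le2r_0$ on it, and

$$e\ge-\log(3r_0)-C\tau-1-\log\chi\ge1$$

there. Otherwise the integral of $e-1$ over the ball is at least $-Cp_0\ge-C\omega_0$. Summing over the three regions proves (11). □

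**Cells.** Cut $\mathcal I$ into at most $C\sqrt d\le CM^{1/4}$ shells, on each of which (7) applies with $h=\omega_0$. The sphere is a single shell. A *cell partition* is a Borel refinement of the shells into $N\le d^3$ cells $E$ of masses $q_E>0$, up to a null set.

Put $P_\lambda=\sum_Eq_EP^{\mu_E}_\lambda$. Both marginals of $P_\lambda$ equal the restriction of $\mu$ to $\mathcal I$. With $b=\sum_Eq_ED(\mu_E)/d$, inequality (7) and Proposition 3(iii) give

$$
\int\psi(|x-y|)\,dP_\lambda\le\int_{\mathcal I}\psi(\sqrt2|x|)\,d\mu+2\omega_0-\frac{\lambda b}4\qquad(0\le\lambda<1). \tag{12}
$$

Suppose every section $\{y:(x,y)\in\mathcal Z\}$ of a set $\mathcal Z$ has $\mu$-mass at most $p$. Then Proposition 3(i) gives

$$
P_\lambda(\mathcal Z)\le e^{d\lambda^2}\sum_Eq_E\sqrt{p/q_E}\le e^{d\lambda^2}\sqrt{pN}\qquad(0\le\lambda\le\tfrac12). \tag{13}
$$

The *overshoot* $\Omega_\lambda=\int[u(x)-\psi(|x-y|)]\,dP_\lambda$ measures how much closer a correlated copy is than the $k$-th neighbor.

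**Lemma 3** (Overshoot inequality). *For every cell partition and $0<\lambda<1$,*

$$
\frac{\lambda D(\mu)}{12d}\le\mathcal E+\Omega_\lambda+C\omega_0 .
$$

*Proof.* Adding (11) and (12) gives $\lambda b/4+\mu(\mathcal I^c)\le\mathcal E+\Omega_\lambda+C\omega_0$. Applying (3) to the cells together with $\mathcal I^c$ gives

$$D\le3db+3d\,\mu(\mathcal I^c)^2+6\log(N+1).$$

Combine the two inequalities, using $\log(N+1)/d\le C\omega_0$. □

### C.6 Proofs of Proposition 2 and Theorem 2

In this subsection the cells are the shells.

*Proof of Proposition 2.* If $\mathcal E>C_0$, the first inequality is trivial. Otherwise, for $0\le\lambda\le\omega/4$, apply (13) to the set $\{|x-y|<\rho(x)\}$. Since $\psi(\rho)-\psi(0)\le C$ on $\mathcal I$,

$$
\int\big[\psi(\rho(x))-\psi(|x-y|)\big]\,dP_\lambda\le CM^{1/16-9/20+1/8}\le C\omega_0 . \tag{14}
$$

Lemma 2 then gives $\Omega_{\omega/4}\le C\omega_0$, and Lemma 3 gives the first inequality. The second follows from it and Lemma 1. □

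*Proof of Theorem 2.* We may assume $\omega<1$. For $x\in\mathcal I$, (5) gives $0\le A(x,y)\le C$ and

$$\int A(x,y)\,d\mu(y)=\int p_x(1-p_x)^{n-1}\,d\psi\le C/M .$$

Hence $\|A\|_{L^2(\mu_E\otimes\mu_E)}\le C(q_EM)^{-1/2}$ on each cell.

Take $\lambda=\omega^{1/\ell}$. Since $\ell\ge2$, we have $\lambda\ge d^{-1/4}$. Bound the terms of degree below $\ell$ by Proposition 3(i) at correlation $\omega_0$, and the remaining terms by Propositions 4 and 3(ii):

$$
\int A\,dP^{\mu_E}_\lambda\le C(\lambda\sqrt d)^{\ell-1}(q_EM)^{-1/2}+C\lambda^\ell .
$$

Sum with weights $q_E$, and use (8), $N\le C\sqrt d$ and $M\ge d^\ell$. This gives

$$\Omega_\lambda\le C\lambda^{\ell-1}d^{-1/4}+C\lambda^\ell\le C\omega .$$

Lemmas 1 and 3 now give $D\le Cd\,\omega^{1-1/\ell}$. The two special cases follow from $\ell\ge2$ and $\omega^{-1/\ell}\le d^{1/(2\ell)}$. □

### C.7 Proof of Theorem 1: the collapse threshold

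Let $\mu$ be a minimizer, so that $\mathcal E\le C\omega$. By choosing the constant in $M\le e^{cd}$, we may take $\omega$ as small as needed.

**Upper bound.** The case $k=1$ follows from Theorem 2, so let $k\ge2$. The height $a(x)=A(x,x)\le C$ may now be very small, and (8) is unavailable. We therefore sort the points by height. Set

$$K=(\log(1/\omega))^{1/3},\qquad T=4kK^2,\qquad\lambda=K\omega .$$

Since $K$ is large, $\lambda\le e^{-K^3/2}\le1/2$ and $T\le K^3\le\log M$.

*Step 1: reduction to a hinge.* The function $w$ increases on $[0,p_1]$, where $p_1=(k-1)/(n-1)$. Define

$$\rho_1(x)=\min\{s:p_x(s)\ge p_1\}\le\rho(x),\qquad\Gamma(x,y)=\big(\psi(\rho_1(x))-\psi(|x-y|)\big)_+ .$$

For $x\in\mathcal I$ we have $\Gamma\le C$. For $s\ge\rho_1(x)$ we have $Q_n(p_x(s))\le Q_n(1/n)\le1-c$. So (4) and (10) give, on $\mathcal I$,

$$u\le\psi(\rho)-c\,[\psi(\rho)-\psi(\rho_1)]+C\tau .$$

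On the other hand, (14) and (12) at correlation zero, followed by (11), give

$$\int_{\mathcal I}\psi(\rho)\,d\mu\le\int_{\mathcal I}u\,d\mu+C\omega .$$

Thus $\int_{\mathcal I}[\psi(\rho)-\psi(\rho_1)]\,d\mu\le C\omega$. Consequently, for every cell partition,

$$
\Omega_\lambda\le\int\Gamma\,dP_\lambda+C\omega . \tag{15}
$$

The function $s\mapsto w(p_x(s))$ is nondecreasing on $[0,\rho_1(x))$. So when $|x-y|<\rho_1(x)$, the interval $[|x-y|,\rho_1(x))$ carries at least the fraction $\Gamma(x,y)/(\psi(\rho_1(x))-\psi(0))$ of its $d\psi$-integral over $[0,\rho_1(x))$. The integral beyond $\rho_1(x)$ is counted in full in $A(x,y)$. Therefore

$$
a(x)\,\Gamma(x,y)\le C\,A(x,y)\qquad(x\in\mathcal I). \tag{16}
$$

Divide each shell into a *low* cell, where $a<M^{-T}$, and *high* cells, where $\alpha\le a<2\alpha$ for some $\alpha=2^iM^{-T}$ with $i\ge0$. The number of cells is $N\le C\sqrt d\log^2M\le d^3$.

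*Step 2: low cells.* Suppose $x$ lies in a low cell and $\Gamma(x,y)>\omega_0$. Put $p=p_x(|x-y|)$, so that $p<p_1$. Monotonicity gives

$$M^{-T}>a(x)\ge\omega_0\,w(p)\ge cM^{-1/4}p^{k-1},$$

and hence $p\le CM^{-T/k}=CM^{-4K^2}$. For every $t\ge0$, the set $\{y:p_x(|x-y|)\le t\}$ has mass at most $t$. By (13), the low cells therefore contribute at most

$$\omega_0+CM^{K^2}M^{-2K^2}\sqrt N\le C\omega_0$$

to $\int\Gamma\,dP_\lambda$.

*Step 3: high cells.* Fix a high cell $E$ with parameter $\alpha$. By (10) and $w\le Q_{n-1}$,

$$A(x,y)\le2\alpha\,\mathbf 1_{|x-y|<\rho(x)}+C\tau\qquad(x\in E).$$

Since $\alpha\ge M^{-\log M}$, we have $\tau\le\alpha p_0$. Hence $\|A\|_{L^2(\mu_E\otimes\mu_E)}\le C\alpha\sqrt{p_0/q_E}$.

Next, (5) and $\mathbb E|Y|\le C$ give $B\le CM$. Writing $A=(A+B)-B$ and applying Propositions 4 and 3(ii) shows that $\sum_j|c_j(A)|\le CM$.

Split the series at degree $L=\lceil\log M/(20\log(10K))\rceil$. Below $L$, use Proposition 3(i) at correlation $\omega/10$. Passing from that correlation to $\lambda$ costs a factor of at most $(10K)^{L-1}\le M^{1/20}$. Together with (16), this gives

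$$
\int\Gamma\,dP^{\mu_E}_\lambda\le CM^{1/20+1/100}\sqrt{p_0/q_E}+CM^{1+T}\lambda^L .
$$

Summed with weights $q_E$, the first terms total at most

$$CM^{0.06}\sqrt{p_0N}\le CM^{-0.265}\log M\le C\omega_0 .$$

For the second terms, $T=4kK^2$ and $K$ is large, so

$$\lambda^L\le M^{-K^3/(40\log(10K))}\le M^{-2-T}.$$

The high cells thus also contribute at most $C\omega_0$.

By (15), $\Omega_\lambda\le C\omega$. Lemma 3 now gives $D\le Cd/K$, which is the stated upper bound.

**Lower bound.** Lemma 2 gives

$$
\int_{\mathcal I}\big[\psi(\sqrt2|x|)-\psi(\rho(x))\big]\,d\mu+\mu(\mathcal I^c)\le C\omega . \tag{17}
$$

Fix a small constant $\zeta>0$. Suppose that at most $\sqrt M$ balls of radius $1/8$ contain $\theta(Y)$ with probability at least $1-\zeta$. Make the balls disjoint and intersect their preimages with the shells. This produces at most $CM^{3/4}$ pieces, and for large $d$ any two points $x,y$ of a piece satisfy $|x-y|\le|x|/2$.

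The pieces of mass below $p_0$ have total mass at most $CM^{-3/20}\le\zeta$. On every other piece, $\rho(x)\le|x|/2$. Since $\varepsilon\le|x|$ on $\mathcal I$, the integrand in (17) is then at least $\log\frac{\sqrt2+1}{3/2}>0.4$. On the rest of $\mathcal I$, which has mass at most $2\zeta$, it is at least $-C$.

The left side of (17) is therefore at least $0.4-C\zeta$. This is impossible when $\zeta$ and $\omega$ are small, so no such cover exists. Proposition 1(i) then gives $\tfrac12\log M\le CD/\zeta^2$, that is, $D\ge c\log M$. □
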